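# Sharp Approximation Rates for G-RepsNets, from the Lorentz Group to All Reductive Matrix Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Basu et al. (2024) state that G-RepsNets approximate invariant scalar and equivariant vector functions of vectors for $O(d)$ and $O(1,d)$. Their result does not bound the network size, and it covers no other continuous groups. Here, we determine the exact order of approximation for every group $O(p,q)$ and every output tensor order $k$. On equivariant functions of Hölder smoothness $s$, the best error at size $N$ is of order $N^{-2s/D}$, where $D$ is the number of independent invariants. This holds for all $s>0$ in the Euclidean case. In the indefinite case it holds for $s>k$, and this threshold cannot be lowered in general. We then treat every real reductive matrix group, with arbitrary tensor inputs and outputs. We show that one fixed, finite tensor conversion makes the architecture universal above a finite smoothness threshold, again at the exact rate $N^{-2s/D}$.

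## 1. Introduction

Many equivariant networks share a simple design. They compute invariant scalars, pass them through an MLP, and use the results to weight equivariant tensors. The G-RepsNet of Basu et al. (2024) makes this design available for any matrix group. Its universality theorems for continuous groups concern $O(d)$ and $O(1,d)$, with vector inputs and scalar or vector outputs.

But universality does not tell us whether the design is efficient. The MLP has to produce the coefficients of the target, and these can be much rougher than the target itself. E.g., writing the odd function $\operatorname{sgn}(x)|x|^{1/2}$ as $f(x^2)x$ requires the unbounded coefficient $f(y)=y^{-1/4}$. Non-compact groups add two difficulties: averaging over the group is unavailable, and continuous invariants do not separate all orbits.

We show that these effects cost nothing in the rate. Our contributions are as follows.

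1. For every $O(p,q)$ and every output order, we prove matching upper and lower bounds, with no logarithmic gap (Thm. 1).
2. For every real reductive matrix group, we construct finitely many continuous features that are universal for sufficiently smooth targets and attain the exact rate (Thm. 2).
3. Both upper bounds follow from one principle: with continuous semialgebraic features, every Hölder function that can be approximated at all can be approximated at this rate (Thm. 3).

## 2. Related Works

**Universality from invariant theory.** Yarotsky (2022) proves universality for compact groups using polynomial invariants and covariants. Villar et al. (2021) give the expansions in inner products used by Basu et al. Gregory et al. (2024) treat tensor outputs, covering entire functions for the Lorentz and symplectic groups. Liu and Kileel (2026, Prop. 1.1) characterize what a given list of polynomial features can approximate; Thm. 3(a) is their criterion. Lawrence and Harris (2024) show that polynomial features can fail for $SL(2,\mathbb R)$. These results are qualitative.

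**Equivariant approximation rates.** The closest work is Siegel et al. (2026). They obtain size $\epsilon^{-D/(2s)}$, up to logarithmic factors, for Deep Sets, transformers, frame averaging and bi-Lipschitz invariant models. They assume $s\le1$ and a group of Euclidean isometries, and they leave higher smoothness open. In contrast, we treat arbitrarily high smoothness, tensor outputs and non-compact groups, and we need no bi-Lipschitz property.

**Rates without symmetry.** The rate $N^{-2s/D}$ on a $D$-dimensional cube goes back to Yarotsky (2018) and Yarotsky and Zhevnerchuk (2020). We use the sharp form of Siegel (2023). Nagler and Langer (2026) treat low-dimensional sets. These results require smoothness in the input of the MLP, which our coefficients lack.

**Borrowed techniques.** We use Auerbach's maximal-volume argument, Yomdin–Gromov parametrization (see Yomdin, 2014, for earlier uses in approximation), bit extraction (Bartlett et al., 1998), and the familiar device of blending shifted grids. The reduction to $2D+1$ norms is due to Dym and Gortler (2022). The lower bound follows the scheme of Goldberg and Jerrum (1995) and Yarotsky (2017). Induction over slices is the method used by Schwarz (1975) and Luna (1976) for smooth invariants.

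## 3. Group and Representation Theory

A **real reductive group** $G$ is the group of real points of a reductive linear algebraic group defined over $\mathbb R$. Examples are all compact matrix groups, $O(p,q)$, $Sp(2d,\mathbb R)$, $SL(d,\mathbb R)$ and $GL(d,\mathbb R)$. The input space $V$ and the output space $W$ are finite-dimensional rational representations, e.g., sums of tensor representations. We write $D$ for the largest number of algebraically independent invariant polynomials on $V$.

For $G=O(p,q)$, put $d=p+q$ and $T_k=(\mathbb R^d)^{\otimes k}$. Let $\langle\cdot,\cdot\rangle$ be the invariant form. The **metric tensor** is $\eta=\sum_i\langle e_i,e_i\rangle\,e_i\otimes e_i$, for any orthonormal basis. An input $X=(X_1,\dots,X_n)\in nT_1$ has **Gram matrix** $(\langle X_i,X_j\rangle)_{i,j}$. The **basic tensors** of order $k$ are the products of $k-2j$ input vectors, repetitions allowed, and $j$ copies of $\eta$, with the slots in any order.

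Fix a closed Euclidean ball $B\subset V$ centred at $0$. Write $s=\ell+\alpha$ with $\ell\ge0$ an integer and $0<\alpha\le1$. For a $C^\ell$ map $h:V\to W$, let $\|h\|_s$ be the maximum of the sup norms on $B$ of its derivatives of order at most $\ell$ and the $\alpha$-Hölder constants on $B$ of those of order $\ell$. The **target class** $\mathcal F_s$ consists of the equivariant maps with $\|h\|_s\le1$.

Semialgebraic maps and the results we cite are reviewed in §A.

## 4. G-RepsNet Architecture

We fix the operations of the network in §4.1 and §4.2, and state our results in §4.3.

### 4.1 Tensor Conversion

For $O(p,q)$, a feature $H$ is converted to a scalar by its norm $\sigma(\langle H,H\rangle)$, where $\sigma(t)=\operatorname{sgn}(t)\sqrt{|t|}$. Taking $\sigma(t)=t$ changes nothing below. Higher orders are obtained from tensor products of features and $\eta$. We allow their slots to be reordered. This is an addition to the design of Basu et al., and we need it only for outputs of order $k\ge3$.

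For a general group, a **tensor conversion** is a pair of continuous semialgebraic maps: an invariant map $\pi:V\to\mathbb R^m$ and a list $P=(P_1,\dots,P_M)$ of equivariant maps $V\to W$. It has no trainable parameters.

### 4.2 Neural Processing

Scalars pass through ReLU MLPs. Features of equal type may be combined linearly, and any feature may be multiplied by a scalar feature. This is the unnormalized gate that Basu et al. use in their $O(5)$ and $O(1,3)$ models. A G-RepsNet is any finite composition of these operations and conversions. Our upper bounds use only networks of the form

$$\hat h(x)=\sum_{j=1}^M f_j(\pi(x))P_j(x)=P(x)f(\pi(x)),\tag{1}$$

where $f$ is a ReLU MLP.

The **size** of a network is the number of scalar operations in a forward pass: loading a constant, $+$, $\times$, ReLU and $\sigma$. For an MLP this is proportional to the number of weights. For a general group, the fixed conversion is evaluated once, on the input, and is not counted. We study

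$$E_N(s)=\sup_{h\in\mathcal F_s}\ \inf_{\operatorname{size}(\hat h)\le N}\ \sup_{x\in B}|h(x)-\hat h(x)|.$$

The symbol $\asymp$ denotes two-sided bounds for large $N$. Constants may depend on $G,V,W,B,s$ and the conversion, but not on the target or the accuracy.

### 4.3 Properties

**Orthogonal groups:** We start from the classical description of polynomial maps.

**Lemma 1** (Weyl, 1946; see Gregory et al., 2024). *Every $O(p,q)$-equivariant polynomial map $nT_1\to T_k$ is a linear combination of basic tensors whose coefficients are polynomials in the Gram matrix.*

A boost can shrink null inputs by a factor $\lambda$, while its inverse enlarges an output of order $k$ by only $O(\lambda^{-k})$. As a consequence, a $C^k$ target agrees with a polynomial target on each level set of the Gram matrix. This leads to our first theorem, proved in §D.

**Theorem 1.** *Let $G=O(p,q)$, $V=nT_1$ and $W=T_k$, with $n,d\ge1$ and $k\ge0$. Let $s>0$, and if $pq>0$ assume $s>k$. Then*

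$$E_N(s)\asymp N^{-2s/D},\qquad D=n\min(n,d)-\binom{\min(n,d)}2.$$

*The upper bound is attained by networks (1) in which $\pi$ lists the norms of $2D+1$ fixed linear combinations of the inputs and $P$ lists the basic tensors.*

For $k\le1$, these networks have at most $(2d+1)n+1$ vector channels, whereas the construction of Basu et al. has $n^2+n$. The smoothness hypothesis cannot be weakened in general.

**Proposition 1.** *If $pq>0$, $n\ge d$ and $0<s\le k$, then $E_N(s)$ is bounded away from zero.*

In particular, with Minkowski norms as the invariants, the Lorentz case of Theorem 2 of Basu et al. needs a regularity assumption. Lipschitz continuity is not enough, and our proof shows that $C^1$ is.

**Reductive groups:** The same picture holds for all reductive groups and all input types. The conversion is constructed in §E.

**Theorem 2.** *Let $G$ be a real reductive group with rational representations $V,W$. There are an integer $r\ge0$ and a tensor conversion $(\pi,P)$ with the following properties.*

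*(a) Every equivariant $C^r$ map $V\to W$ is a uniform limit on $B$ of networks (1).*

*(b) If $s>r$, $D\ge1$, and some member of $\mathcal F_s$ is not identically zero on $B$, then $E_N(s)\asymp N^{-2s/D}$. No other finite conversion gives a better order.*

*For compact $G$, one can take $r=0$ and polynomial $\pi,P$.*

**From universality to rates:** Call $h:B\to W$ **representable** if, for every $y\in\pi(B)$, there is $c\in\mathbb R^M$ such that $h(x)=P(x)c$ throughout $F_y=B\cap\pi^{-1}(y)$. No regularity of $c$ in $y$ is required. The next theorem, proved in §B, does not involve the group, so it applies to arbitrary matrix groups.

**Theorem 3.** *Let $\pi$ and $P$ be continuous and semialgebraic on $B$, and let $D\ge\max\{1,\dim\pi(B)\}$ be an integer.*

*(a) A continuous map $B\to W$ is a uniform limit of networks (1) if and only if it is representable.*

*(b) For each $s>0$ there is $C$ such that, for $0<\epsilon<1$, every representable $h$ with $\|h\|_s\le1$ is within $\epsilon$ on $B$ of a network (1) whose MLP has size at most $C\epsilon^{-D/(2s)}$.*

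The idea is to avoid approximating the coefficients as smooth functions. We factor them into samples of $h$, which are smooth in suitable coordinates, and a singular matrix that does not depend on $h$. The coordinates and the matrix cost only polylogarithmic size.

## 5. Applications

We apply the results to the input and output types of the three regression tasks in Basu et al.

**$O(5)$-invariant regression:** Two input vectors give $D=3$. The exact rate is $N^{-2s/3}$ for every $s>0$.

**Inertia matrix:** For $O(3)$, inputs of type $5T_0+5T_1$ give $D=17$. By Thm. 2, the exact rate for $T_2$ outputs is $N^{-2s/17}$ for every $s>0$.

**Particle scattering:** For $O(1,3)$, four momenta give $D=10$. The exact rate is $N^{-s/5}$. It holds for scalar outputs when $s>0$, for four-vectors exactly when $s>1$, and for second-order tensors exactly when $s>2$.

## 6. Conclusion

G-RepsNets approximate smooth equivariant functions at the rate of an ordinary deep network in $D$ variables, even when the group is non-compact. The result has some limits. The constants are not explicit, and the weights are unrestricted real numbers. The conversion in Thm. 2 is richer than norms and tensor products, and for non-compact groups it comes from an existence argument. For indefinite forms with $n<d$ and $s\le k$, we prove the upper bound only for representable targets.

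## A. Additional Definitions and Cited Results

A set is **semialgebraic** if it is a finite Boolean combination of polynomial inequalities. A map is semialgebraic if its graph is; it need not be continuous. We freely use three standard facts (Bochnak et al., 1998):

- First-order definitions preserve semialgebraicity.
- A semialgebraic family of nonempty sets admits a semialgebraic choice of points.
- Semialgebraic maps do not increase dimension, and they preserve it if their fibres are finite.

We also use the following results.

**(S1)** If $\gamma(x,\lambda)$ is semialgebraic on $Z\times(0,1)$, there is an integer $r\ge0$ such that $\gamma(x,\lambda)=O(\lambda^{-r})$ as $\lambda\to0$ for each $x$. The implied constant may depend on $x$. The exponent does not, since it is bounded by the degrees of the polynomials describing the graph (ibid., Prop. 2.6.1).

**(S2)** If $\nu$ is continuous and semialgebraic on $V$, and $Q$ is so on $\{\nu\ne0\}$, then $\nu^aQ$, extended by zero, is continuous for large integers $a$ (ibid., Prop. 2.6.4).

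**(S3)** For each $r$, a bounded semialgebraic set of dimension at most $D$ is the union of the images of finitely many semialgebraic $C^r$ maps on $(0,1)^D$ with bounded derivatives up to order $r$ (Yomdin–Gromov; see Pila and Wilkie, 2006, Thm. 2.3).

**(N1)** A function of $s$-Hölder norm at most $1$ on $[0,1]^D$ is uniformly within $CL^{-2s/D}$ of a ReLU network of width $25D+31$ and depth $L$ (Siegel, 2023, Thm. 1).

**(N2)** For $R\ge2$ and $0<\epsilon<1$, a ReLU network of size $O(\log(R/\epsilon))$ multiplies two numbers in $[-R,R]$ to accuracy $\epsilon$ (Yarotsky, 2017, Prop. 3, rescaled).

**(G1)** Let $G$ be real reductive. Choose an inner product on $V$ for which the image of $G$ is closed under transposition, and let $K$ be the orthogonal part of this image. The set $\mathcal M=\{x:|gx|\ge|x|\text{ for all }g\}$ is closed. Each orbit closure contains exactly one closed orbit. An orbit is closed if and only if it meets $\mathcal M$, and then it meets $\mathcal M$ in one $K$-orbit. The resulting map $\mu:V\to\mathcal M/K$ is continuous. Each common level set of the invariant polynomials contains finitely many closed orbits (Richardson and Slodowy, 1990; Luna, 1975).

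**(G2)** If $Gx_0$ is closed, its stabilizer $H=G_{x_0}$ is real reductive. There are an invariant open semialgebraic set $U\supset Gx_0$ and an equivariant smooth semialgebraic retraction $\operatorname{pr}:U\to Gx_0$. Further, there is an $H$-equivariant semialgebraic diffeomorphism $\psi$ from $S=\operatorname{pr}^{-1}(x_0)$ onto an open subset of a rational $H$-representation $Z$. This subset is a union of common level sets of the $H$-invariant polynomials (Luna, 1975; in this form, Aizenbud and Gourevitch, 2009, Thm. 2.3.17).

## B. From Universality to Rates

In this section we use maximum norms and the induced matrix norms. Put $Y=\pi(B)$, and view $P(x)$ as a matrix with $M$ columns.

**Lemma 2.** *There are semialgebraic maps $t:Y\to[0,1]^D$ and $A:Y\to\mathbb R^{M\times M'}$ and a constant $C$ with the following property. For each representable $h$ with $\|h\|_s\le1$, there is $u:[0,1]^D\to\mathbb R^{M'}$ of $s$-Hölder norm at most $C$ such that*

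$$h(x)=P(x)A(y)u(t(y)),\qquad\|P(x)A(y)\|\le C\qquad(y\in Y,\ x\in F_y).\tag2$$

*Proof.* The rows of the matrices $P(x)$, $x\in F_y$, form a compact subset of $\mathbb R^M$. Among these rows choose a basis of their span with maximal volume. By Cramer's rule, every row is a combination of the chosen ones with coefficients in $[-1,1]$. Hence there are $x_1,\dots,x_M\in F_y$ such that the matrix $S$ obtained by stacking the $P(x_i)$ satisfies

$$|P(x)c|\le M|Sc|\qquad(x\in F_y,\ c\in\mathbb R^M).\tag3$$

This is a first-order condition, so we can choose $\xi(y)=(x_1,\dots,x_M)$ semialgebraically. The Moore–Penrose inverse $S^+$ is then semialgebraic in $y$.

Since $SS^+$ is an orthogonal projection, (3) bounds $\|P(x)S^+\|$ uniformly in $y$ and $x\in F_y$. If $h=Pc$ on $F_y$, then $Sc=(h(x_i))_i$. Applying (3) to $S^+Sc-c$ gives

$$h(x)=P(x)S^+(h(x_i))_i\qquad(x\in F_y).$$

The set $\xi(Y)\subset B^M$ has dimension at most $D$. Cover it by maps $\phi_1,\dots,\phi_J$ from (S3), with $r=\ell+1$, and set $u_j=(h\times\dots\times h)\circ\phi_j$. By the chain rule, $u_j$ has bounded $s$-Hölder norm, so it extends to the closed cube.

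Choose $j(y)$ and $t(y)$ semialgebraically so that $\phi_{j(y)}(t(y))=\xi(y)$. Put $u=(u_1,\dots,u_J)$, and let $A(y)$ have $S^+$ in block $j(y)$ and zeros in the other blocks. ∎

The maps $A$ and $t$ can be discontinuous, and $A$ can be unbounded. We therefore evaluate them at a substitute point. Call $y\in Y$ a **$(\tau,\delta)$-proxy** for $z\in\mathbb R^m$ if $\|A(y)\|\le1/\delta$ and, for every $x'\in B$ with $|\pi(x')-z|\le\delta$, there is $x\in F_y$ with

$$|x-x'|<\tau,\qquad\|(P(x)-P(x'))A(y)\|<\tau.\tag4$$

**Lemma 3.** *There are an integer $a\ge1$ and a semialgebraic map $y(z,\tau)$ such that, for all small $\tau>0$ and all $z$, the point $y(z,\tau)$ is a $(\tau,\tau^a)$-proxy for $z$.*

*Proof.* Fix $\tau$. Let $O_y$ be the set of $x'\in B$ that satisfy (4) for some $x\in F_y$. It is open in $B$ and contains $F_y$. So $Y\setminus\pi(B\setminus O_y)$ is an open neighbourhood of $y$ in $Y$ whose preimage in $B$ lies in $O_y$.

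Finitely many of these neighbourhoods cover the compact set $Y$. For small $\delta$, every subset of $Y$ of diameter at most $2\delta$ lies in one of them, and the finitely many matrices $A(y)$ involved have norm at most $1/\delta$. Then every $z$ has a $(\tau,\delta)$-proxy.

This property persists when $\delta$ decreases. The supremum of the $\delta\le1$ that have it is a positive semialgebraic function of $\tau$. By (S1), applied to its reciprocal, it exceeds $\tau^a$ for some $a$ and all small $\tau$. Semialgebraic choice finishes the proof. ∎

**Lemma 4.** *Let $\Phi$ be a real semialgebraic function. For each integer $b\ge2$, there is a ReLU network of size $b^{O(1)}$ that computes $\Phi(z)$ to accuracy $2^{-b}$ whenever all coordinates of $z$ lie in $2^{-b}\mathbb Z\cap[0,2^b)$ and $|\Phi(z)|<2^b$.*

*Proof.* There are finitely many such inputs, so each intermediate quantity $v$ takes finitely many values. For large $\lambda$, the test $v>0$ is therefore computed exactly by $\operatorname{ReLU}(\lambda v)-\operatorname{ReLU}(\lambda v-1)$.

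Successive comparisons extract the $2b$ binary digits of each coordinate. A fixed polynomial in numbers with $O(b)$ digits is a linear combination of $b^{O(1)}$ products of digits, and $\beta_1\cdots\beta_j=\operatorname{ReLU}(\sum_i\beta_i-j+1)$. Hence membership of such numbers in the fixed semialgebraic set $\{(z,v):\Phi(z)\ge v\}$ can be decided with size $b^{O(1)}$. Now perform $2b+1$ bisection steps in $v$. Carrying values between layers keeps the size polynomial. ∎

*Proof of Thm. 3.* (a) On $F_y$, all networks (1) lie in the space $\{Pc:c\in\mathbb R^M\}$. This space is finite-dimensional, hence closed, so limits are representable. Conversely, let $h$ be continuous with $h=Pc$ on $F_y$. By compactness, $|h-Pc|<\epsilon$ on the preimage in $B$ of a neighbourhood of $y$. A partition of unity on $Y$ gives a continuous $f$ with $|h-P\,(f\circ\pi)|<\epsilon$, and MLPs approximate $f$ uniformly.

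(b) It suffices to reach error $O(\epsilon)$ for small $\epsilon$. Translate $\pi$ so that $Y\subset[1,\infty)^m$. Choose $\tau=2^{-b}$ with $\tau^{\min(s,1)}\le\epsilon$ and $b=O(\log(1/\epsilon))$, and put $\delta=\tau^a$.

*Coefficients on a grid.* By (N1), a network $\hat u$ of constant width and depth $O(\epsilon^{-D/(2s)})$ is within $\epsilon$ of $u$ on the cube. In particular, $\hat u$ is bounded there.

Apply Lem. 4, with $O(b)$ digits, to the entries of $A(y(z,\tau))$ and $t(y(z,\tau))$, viewed as functions of $(z,\tau)$. We obtain networks $\hat A,\hat t$ of size $b^{O(1)}$ with entrywise error at most $\tau$ at every $z\in\delta\mathbb Z^m$ within $\delta$ of $Y$. Clip their entries to $[-1/\delta,1/\delta]$ and $[0,1]$, respectively. This does not increase the errors. Put $c(z)=\hat A(z)\hat u(\hat t(z))$.

Suppose $x'\in B$, $z\in\delta\mathbb Z^m$ and $|\pi(x')-z|\le\delta$. Let $y=y(z,\tau)$, and take $x\in F_y$ as in (4). Then

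$$\begin{aligned}P(x')c(z)&=P(x')A(y)\hat u(\hat t(z))+O(\tau)\\&=P(x)A(y)\hat u(\hat t(z))+O(\tau)\\&=P(x)A(y)u(t(y))+O(\epsilon)\\&=h(x')+O(\epsilon).\end{aligned}\tag5$$

The first line uses the boundedness of $P$ and $\hat u$, and the second uses (4). The third uses the bound in (2) and the regularity of $u$. The last uses the identity in (2) and the regularity of $h$.

*Rounding to the grid.* For a coordinate $v$ of a point of $Y$, define

$$\omega_1(v)=\min\{1,\operatorname{ReLU}(2\operatorname{dist}(v/\delta,2\mathbb Z)-\tfrac12)\},\qquad\omega_0=1-\omega_1.$$

The distance is computed by $O(b)$ folding operations. If $e\in\{0,1\}$ and $\omega_e(v)>0$, then $v/\delta$ is within $3/4$ of an integer $2i+e$. So $(v/\delta-e+1)/2$ has integer part $i$ and distance at least $1/8$ from $\mathbb Z$. With this margin, $O(b)$ exact ReLU comparisons recover $i$. This gives a network $\kappa_e$ that returns $\delta(2i+e)$ whenever $\omega_e(v)>0$.

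For $v\in Y$, set

$$f^*(v)=\sum_{e\in\{0,1\}^m}\Big(\prod_{i=1}^m\omega_{e_i}(v_i)\Big)\,c\big(\kappa_{e_1}(v_1),\dots,\kappa_{e_m}(v_m)\big).$$

This is a convex combination of values of $c$ at grid points within $\delta$ of $v$. By (5), $|h-P\,(f^*\circ\pi)|=O(\epsilon)$ on $B$.

*Size.* The formula for $f^*$ contains a bounded number of products. By clipping, every factor is $O(1/\delta)$, even in terms of weight zero. So (N2) gives an MLP $f$ within $\epsilon$ of $f^*$ at additional size $O(b)$. There are $2^m$ copies of $\hat u$, and only a bounded number of values must be carried alongside them. The total size is $O(\epsilon^{-D/(2s)})+b^{O(1)}=O(\epsilon^{-D/(2s)})$. ∎

## C. Proof of the Lower Bound

**Lemma 5.** *Suppose that scalar networks of size at most $N$, acting on a fixed finite list of input features, realize all $2^R$ strict sign patterns on some $R$ inputs. Then $R=O(N^2)$.*

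*Proof.* There are at most $(CN)^{2N}$ choices of operations and wiring. Fix one, and let $\theta\in\mathbb R^N$ list its constants. For a fixed input, the output $v(\theta)$ is continuous.

Each intermediate value $v_j$, with arguments $a,a'$, satisfies one of

$$v_j=\theta_j,\quad v_j=a+a',\quad v_j=aa',\quad v_j^2=av_j,\quad v_j^4=a^2.$$

These equations have finitely many complex solutions for each $\theta$. They therefore define a variety of dimension at most $N$, whose degree is at most $4^N$ by Bézout's inequality. Its projection to $(\theta,v)$ lies in a hypersurface of degree at most $4^N$ (Heintz, 1983). Taking a real or imaginary part, we obtain a real polynomial $v^jQ(\theta,v)$ of degree at most $4^N$ that vanishes on the graph of $v(\theta)$, with $Q(\theta,0)\not\equiv0$.

If $v(\theta_0)=0$ and $Q(\theta_0,0)\ne0$, then $v$ vanishes near $\theta_0$. Thus the sign of $v$ is constant on each component of $\{Q(\theta,0)\ne0\}$.

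Multiply the polynomials $Q(\theta,0)$ belonging to the $R$ inputs. A strict sign pattern persists on an open set of parameters, so it occurs on a component where this product is nonzero. By Milnor (1964), there are at most $(3R4^N)^{N+1}$ such components. Hence

$$2^R\le(CN)^{2N}(3R4^N)^{N+1},$$

which gives $R=O(N^2)$. ∎

**Lemma 6.** *If $D\ge1$ and some $h_0\in\mathcal F_s$ is not identically zero on $B$, then $E_N(s)\ge cN^{-2s/D}$ for large $N$, for any fixed conversion.*

*Proof.* Let $\vartheta:V\to\mathbb R^D$ list algebraically independent invariant polynomials. It is a submersion on a dense open set. Choose an open ball $B'\subset B$ on which $\vartheta$ is a submersion and some coordinate of $h_0$ is bounded away from zero. For small $\rho$, the set $\vartheta(B')$ contains $R\asymp\rho^{-D}$ points $\vartheta(x_i)$ of a grid of spacing $\rho$, with $x_i\in B'$.

Let $\beta$ be smooth and supported in $(-\frac12,\frac12)^D$, with $\beta(0)=1$. For a small $c_0$ independent of $\rho$, all the functions

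$$c_0\rho^s\sum_{i=1}^R\pm\,\beta\Big(\frac{\vartheta(x)-\vartheta(x_i)}\rho\Big)h_0(x)$$

belong to $\mathcal F_s$. If $E_N(s)<c_1\rho^s$ for a sufficiently small $c_1$, the chosen output coordinate of their approximants realizes every sign pattern on the $x_i$. Taking $\rho$ to be a small multiple of $N^{-2/D}$ contradicts Lem. 5. ∎

## D. On the Rates for Orthogonal Groups

**Lemma 7.** *Let $h:nT_1\to T_k$ be $O(p,q)$-equivariant. If $pq>0$, assume that $h$ is $C^k$. On each level set of the Gram matrix, $h$ is a linear combination of basic tensors with constant coefficients.*

*Proof.* An invertible linear recombination of the inputs commutes with the group and preserves the span of the basic tensors. So we may assume that the Gram matrix is $\operatorname{diag}(\gamma_1,\dots,\gamma_j,0,\dots,0)$, with $\gamma_i=\pm1$.

By Witt's theorem and equivariance, it suffices to consider inputs $(e,z)$ with one fixed orthonormal tuple $e=(e_1,\dots,e_j)$. Put $E=\operatorname{span}(e)$. The vectors in $z$ span a totally isotropic subspace $I\subset E^\perp$.

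The map $\tilde h=h(e,\cdot)$ on $(E^\perp)^{n-j}$ is $O(E^\perp)$-equivariant. If $pq=0$, then $z=0$, and we let $Q$ be the constant $\tilde h(0)$. Otherwise, let $Q$ be the Taylor polynomial of $\tilde h$ of degree $k$ at $0$, which is also equivariant. Choose an isotropic subspace $I'\subset E^\perp$ dual to $I$. Let $g_\lambda\in O(E^\perp)$ act by $\lambda$ on $I$, by $\lambda^{-1}$ on $I'$, and trivially on $(I+I')^\perp$. As $\lambda\to0$,

$$(\tilde h-Q)(z)=g_\lambda^{-1}(\tilde h-Q)(\lambda z)=O(\lambda^{-k})\,o(\lambda^k)\longrightarrow0.$$

So in both cases $\tilde h(z)=Q(z)$ for all the inputs under consideration.

The space $(E\oplus E^\perp)^{\otimes k}$ splits into tensor powers of $E^\perp$, with vectors $e_i$ in the remaining slots. Apply Lem. 1 to each component of $Q$. The Gram matrix of $z$ vanishes, so $Q(z)$ is a constant combination of products of the $e_i$, the vectors in $z$, and the metric tensor of $E^\perp$. That tensor equals $\eta-\sum_i\gamma_i\,e_i\otimes e_i$. Expanding gives basic tensors. ∎

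*Proof of Thm. 1.* Put $d'=\min(n,d)$. By Lem. 1, $D$ is the dimension of the set of Gram matrices. These are symmetric of rank at most $d'$, so $D\le nd'-\binom{d'}2$. At an input whose first $d'$ vectors are orthonormal, the functions $\langle X_i,X_j\rangle$ with $i\le\min(j,d')$ have independent differentials. Indeed, varying $X_j$ in the direction $X_i$ gives a triangular Jacobian with nonzero diagonal. This proves the formula for $D$.

Next, we choose $m=2D+1$ vectors $w_i\in\mathbb R^n$. Consider the tuples $(\Gamma,\Gamma',w_1,\dots,w_m)$ in which $\Gamma\ne\Gamma'$ are Gram matrices and $w_i^\top(\Gamma-\Gamma')w_i=0$ for all $i$. They form a semialgebraic set of dimension at most $2D+m(n-1)<mn$. So some $(w_1,\dots,w_m)$ lies outside its projection. For this choice,

$$\pi(X)=\big(\sigma(\langle Xw_i,Xw_i\rangle)\big)_{i=1}^m$$

has the same level sets as the Gram matrix, and $\dim\pi(B)\le D$.

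Let $P$ list the basic tensors. Both $\pi$ and $P$ are computed by a G-RepsNet of fixed size. Since $s>k$ implies $\ell\ge k$, Lem. 7 shows that every $h\in\mathcal F_s$ is representable. Thm. 3 gives the upper bound. Lem. 6, with $h_0$ a small multiple of $X_1^{\otimes k}$, gives the lower bound. ∎

*Proof of Prop. 1.* Put $\varphi(a,b)=a^{k+2}/(a^2+b^2)$ and $\varphi(0,0)=0$. This function is $C^{k-1}$, and its derivatives of order $k-1$ are Lipschitz. It satisfies $\varphi(\lambda a,\lambda b)=\lambda^k\varphi(a,b)$ for all real $\lambda$, and it is not a polynomial near $0$.

Fix short vectors $e_1,\dots,e_{d-2}$ spanning a nondegenerate subspace of signature $(p-1,q-1)$. Let $\chi$ be a smooth function of the Gram matrix of $X_1,\dots,X_{d-2}$ that equals $1$ at these vectors and has compact support among matrices of this signature. For $d=2$, take $\chi=1$.

On the support of $\chi$, the orthogonal complement of $X_1,\dots,X_{d-2}$ is a plane with exactly two null lines, $\mathbb Rv_+$ and $\mathbb Rv_-$. Write the orthogonal projections of $X_{d-1}$ and $X_d$ to this plane as $a_+v_++a_-v_-$ and $b_+v_++b_-v_-$. Define

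$$h(X)=\chi\cdot\big(\varphi(a_+,b_+)\,v_+^{\otimes k}+\varphi(a_-,b_-)\,v_-^{\otimes k}\big),$$

and put $h=0$ elsewhere. The expression does not depend on the scaling or order of $v_\pm$, so $h$ is equivariant. The vectors $v_\pm$ can locally be chosen smoothly. Hence a small multiple of $h$ lies in $\mathcal F_s$.

Now fix a null vector $v\ne0$ orthogonal to the $e_i$, and take $X=(e_1,\dots,e_{d-2},av,bv,0,\dots,0)$. For $(a,b)$ in a small disc, these inputs lie in $B$ and share one Gram matrix, and $h(X)=\varphi(a,b)v^{\otimes k}$.

By induction over layers, every feature of a G-RepsNet is a combination of basic tensors whose coefficients depend only on the Gram matrix. On the disc, its output is therefore a polynomial of degree at most $k$ in $(a,b)$. These polynomials form a closed space that does not contain $\varphi\,v^{\otimes k}$. ∎

## E. On the Rates for Reductive Groups

Use the notation of (G1). Let $\pi_K$ list generators of the $K$-invariant polynomials. This map is proper and separates $K$-orbits. Put

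$$\pi=\pi_K\circ\mu,\qquad\nu(x)=|\mu(x)|=\inf_{g\in G}|gx|.$$

Both maps are continuous and invariant. They are semialgebraic, because $\mu(x)$ is the set of points of least norm in $\overline{Gx}$. We call the level sets of $\pi$ **classes**. They are closed, and two points lie in the same class exactly when their orbit closures meet.

**Lemma 8.** *There are an integer $r\ge0$ and finitely many continuous semialgebraic equivariant maps $P_j:V\to W$ with the following property. If $h$ is an equivariant $C^r$ map on an invariant open set containing a class $F$, then $h|_F$ is a linear combination of the $P_j|_F$.*

*Proof.* We use induction on the dimension of $G$ and then on its number of components, for all representations at once. Write $V=V^G\oplus V'$ with $V'$ invariant. Classes have the form $\{v\}\times F'$, so we can apply the result for $V'$ to $h(v,\cdot)$. Thus we may assume $V^G=0$. We construct a finite list for each of three cases. At the end we take their union and the largest $r$.

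*The class $\nu=0$.* For $x$ in this class, define

$$\gamma(x,\lambda)=\inf\{\|g^{-1}\|_W:|gx|\le\lambda\},$$

where $\|\cdot\|_W$ is the operator norm on $W$. This function is finite and semialgebraic. By (S1), it is $O(\lambda^{-r_0})$ with $r_0$ independent of $x$.

The Taylor polynomial $Q$ of $h$ of degree $r_0$ at $0$ is equivariant. Choosing $g$ within $1$ of the infimum gives

$$|(h-Q)(x)|\le\|g^{-1}\|_W\,|(h-Q)(gx)|=O(\lambda^{-r_0})\,o(\lambda^{r_0})\longrightarrow0.$$

So a basis of the equivariant polynomials of degree at most $r_0$ suffices.

*Classes with $\nu=1$.* Take $x_0\in\mathcal M$ with $|x_0|=1$, and take $H,U,S,\psi,Z$ from (G2). Since $V^G=0$, we have $H\ne G$. Induction gives maps $Q_j:Z\to W$ and a smoothness order for $H$.

The set $\pi_K(\mathcal M\setminus U)$ is closed and misses $\pi(x_0)$. Choose a closed ball about $\pi(x_0)$, of radius $\rho>0$, disjoint from it. If $\pi(x)$ lies in this ball, then $\overline{Gx}$ meets $U$, and so $x\in U$. Hence the invariant function $\chi=\max\{0,\rho-|\pi-\pi(x_0)|\}$ has its closed support inside $U$. Define

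$$P_j(gx)=\chi(x)\,gQ_j(\psi(x))\qquad(g\in G,\ x\in S),$$

and put $P_j=0$ outside $U=GS$. If $gx=g'x'$ with $x,x'\in S$, applying $\operatorname{pr}$ gives $g^{-1}g'\in H$. So $P_j$ is well defined. It is equivariant and semialgebraic, and it is continuous because $G\to Gx_0$ has continuous local sections.

Let $F$ be a class on which $\chi>0$, so that $F\subset U$. Pick $x_1\in S$ on its closed orbit, and let $F'$ be the $H$-class of $\psi(x_1)$. We claim that $\psi(F\cap S)=F'$.

For $x\in F\cap S$, choose $g_i$ with $g_ix\to x_1$. Applying $\operatorname{pr}$ gives $g_ix_0\to x_0$, so $g_i=a_ib_i$ with $a_i\to1$ and $b_i\in H$. Then $b_ix\to x_1$, and hence $\psi(x)\in F'$. Conversely, $F'\subset\psi(S)$ by (G2). The continuous $H$-invariant map $\pi\circ\psi^{-1}$ is constant on $F'$, because any two orbit closures in $F'$ meet. This proves the claim.

If $h$ has the smoothness required for $H$, the induction hypothesis gives $h\circ\psi^{-1}=\sum_jc_jQ_j$ on $F'$. Since $\chi$ is a positive constant on $F$, equivariance gives $h=\sum_j(c_j/\chi)P_j$ on $F$.

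Finitely many of the sets $\{\chi>0\}$ cover the compact set $\{x\in\mathcal M:|x|=1\}$. Every class with $\nu=1$ meets this set, so one finite list handles all these classes.

*Classes with $\nu>0$.* Replace each map in the last list by $\nu(x)^aP_j(x/\nu(x))$, extended by zero. By (S2), it is continuous for large $a$. A class with $\nu=\lambda>0$ has the form $\lambda F$ with $\nu=1$ on $F$. Applying the previous case to $x\mapsto h(\lambda x)$ finishes the proof. ∎

*Proof of Thm. 2.* Take $\pi$ as above, and take $P$ and $r$ from Lem. 8. Every equivariant $C^r$ map is representable, so Thm. 3(a) proves (a).

Let $\vartheta$ list generators of the $G$-invariant polynomials, so that $\dim\vartheta(V)=D$. It is constant on classes and induces a semialgebraic surjection $\pi(V)\to\vartheta(V)$. By (G1), this map has finite fibres. Thus $\dim\pi(V)=D$. If $s>r$, all members of $\mathcal F_s$ are $C^r$, and Thm. 3(b) gives the upper bound in (b). Lem. 6 gives the lower bound for every finite conversion.

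Finally, suppose $G$ is compact. Take $\pi=\vartheta$, and let $P$ list generators of the equivariant polynomials as a module over the invariant ones. Finitely many suffice by Hilbert's theorem. By Weierstrass approximation on $GB$ and averaging over $G$, every continuous equivariant map is a uniform limit on $B$ of maps $P\,(f\circ\pi)$ with $f$ polynomial. It is therefore representable, and the same argument applies with $r=0$. ∎
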